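# Absence of Shocks in a Bolza Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Foreword

Caroff and Frankowska gave conditions under which a nonlinear Bolza problem has a smooth value function and all its extremals are optimal. Their problem has a constant control matrix, a cost quadratic in the control and a drift subject to a symmetry condition. This paper proves their theorem from one scalar inequality, which shows that two characteristics never meet. The proof needs no Riccati comparison theory, no existence theorem for optimal controls and no maximum principle.

One coefficient in the printed theorem has to be corrected, and an example shows that the theorem is false without the correction. The corrected statement contains every case in which the printed hypotheses and conclusions hold.

## 1 Introduction

We study the Hamilton-Jacobi equation

$$-V_t+H(x,-V_x)=0,\qquad V(T,\cdot)=\varphi \tag{1}$$

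and the Bolza problem behind it,

$$V(t_0,x_0)=\inf\left\{\int_{t_0}^T\Big(l(x(t))+\tfrac12\langle Ru(t),u(t)\rangle\Big)dt+\varphi(x(T))\right\}, \tag{2}$$

where the infimum is over the pairs $(x,u)$ satisfying

$$x'=f(x)+Bu,\qquad x(t_0)=x_0,\qquad u\in L^1(t_0,T;\mathbf R^m). \tag{3}$$

Here $T>0$, the state lies in $\mathbf R^n$, $B$ is an $n\times m$ matrix and $R$ is symmetric positive definite. With $E=BR^{-1}B^\star$, the Hamiltonian is

$$H(x,p)=\langle p,f(x)\rangle+\tfrac12\langle Ep,p\rangle-l(x),$$

and the *characteristics* of (1) are given by

$$\begin{cases}x'=f(x)+Ep, & x(T)=\xi,\\ p'=\nabla l(x)-f'(x)^\star p, & p(T)=-\nabla\varphi(\xi).\end{cases} \tag{4}$$

A *shock* occurs when two distinct characteristics pass through the same state at the same time. Theorem 4.1 of Caroff and Frankowska [3] gives conditions on the data meant to exclude shocks, the structural one being that $f'(x)E$ is symmetric. It concludes that $V$ is smooth, that optimal controls are unique and that every characteristic is optimal.

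The proof in [3] attaches a matrix Riccati equation to each characteristic, transforms it, and excludes blow-up by comparison. This takes six auxiliary theorems (3.1, 3.2, 3.4, 3.6, 3.9 and 3.10 there) and a computation in coordinates. The return to the control problem uses the existence of minimizers, the maximum principle and earlier results linking shocks, Riccati equations and regularity (see Byrnes and Frankowska [2]). The Riccati method was developed further in [4]. We know of no other proof of the theorem.

Two related works obtain smoothness from convexity. Bansil and Mészáros [1] use the shift $p\mapsto p-\alpha x$ to reduce to the theory of convex problems, and obtain $C^{1,1}_{loc}$ solutions for suitable data with bounded second derivatives. Wang and Yong [10] work with uniform positivity of the Hessian of the cost in the control.

Our proof eliminates the co-state. When $f'(x)E$ is symmetric, (4) yields an equation $x''=F(x)$. The remaining hypotheses then bound from below the distance between any two of its solutions. So exactly one characteristic passes through each point, and completing a square shows that it is optimal. Beyond calculus, we use only the inverse function theorem and the basic facts on ordinary differential equations with a $C^1$ right-hand side: solutions are unique, they are $C^1$ in time and initial data, and their derivatives in the data solve the linearized equation [7, Chapters II and V].

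The separate ingredients have precedents. Second order equations for the minimizers of such costs go back, for linear gradient drifts, at least to Onsager and Machlup [8]. Ours is the nonlinear counterpart of the substitution in [3, Theorem 3.4]. Differentiating a squared distance twice is a classical device for second order systems (see Hartman [6]). Our shift $z'-az$ plays the part of the supersolution $aI$ in [3] and of the shift in [1]. The construction of $V$ is Cauchy's method of characteristics, followed by the usual verification argument [5], and the quotient $Y'Y^{-1}$ is standard in Riccati theory [9]. Our contribution is to show that these elementary steps prove the whole theorem.

Section 2 derives the second order equation and Section 3 proves the distance estimate. Section 4 contains the theorem and its comparison with the printed version.

## 2 Characteristics and a Second Order Equation

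We keep three of the assumptions of [3], with their original labels:

**h₃)** $f$, $l$ and $\varphi$ are of class $C^2$.

**h₄)** For every $\xi\in\mathbf R^n$, the solution of (4) exists on $[0,T]$.

**h₅)** $f'(x)E=Ef'(x)^\star$ for every $x\in\mathbf R^n$.

In [3], h₄) is required of all solutions of the Hamiltonian system, whatever their terminal values. The other two assumptions made there are **h₁)**, linear growth of $f$, and **h₂)**, $\varphi(x)\to+\infty$ as $\|x\|\to\infty$. We shall not need them.

Define the $C^1$ maps

$$F(x)=f'(x)f(x)+E\nabla l(x),\qquad G(x)=f(x)-E\nabla\varphi(x).$$

If $K(x)$ denotes the Jacobian matrix of $x\mapsto f'(x)f(x)$, then

$$F'=K+El'',\qquad G'=f'-E\varphi''.$$

Let $(X(t,\xi),\Pi(t,\xi))$ be the solution of (4). By h₃) and h₄), it is $C^1$ on $[0,T]\times\mathbf R^n$. Primes on $X$ and $\Pi$ denote time derivatives.

**Lemma 2.1** *Under* h₃)–h₅),

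$$X''=F(X),\qquad X(T,\xi)=\xi,\qquad X'(T,\xi)=G(\xi). \tag{5}$$

**Proof** — The terminal values are read from (4). Differentiating its first equation gives

$$X''=f'(X)\big(f(X)+E\Pi\big)+E\big(\nabla l(X)-f'(X)^\star\Pi\big).$$

The two terms containing $\Pi$ cancel by h₅). □

## 3 Separation of Solutions

**Lemma 3.1** *Assume* h₃)–h₅). *Suppose that for some $a\in\mathbf R$ and some scalar product $(\cdot|\cdot)$ on $\mathbf R^n$, with norm $|\cdot|$,*

$$(F'(x)z\,|\,z)\ge a^2|z|^2,\qquad (G'(x)z\,|\,z)\le a|z|^2\qquad\text{for all }x,z\in\mathbf R^n. \tag{6}$$

*Then, for all $t\in[0,T]$ and $\xi,\eta\in\mathbf R^n$,*

$$|X(t,\xi)-X(t,\eta)|\ge e^{-a(T-t)}|\xi-\eta|, \tag{7}$$

*and $(t,\xi)\mapsto(t,X(t,\xi))$ is a $C^1$ diffeomorphism of $[0,T]\times\mathbf R^n$ onto itself.*

**Proof** — Put $z=X(\cdot,\xi)-X(\cdot,\eta)$ and $\mu=(z'-az\,|\,z)$. Integrating (6) along segments and using (5), we get $(z''|z)\ge a^2|z|^2$ and $\mu(T)\le0$. Hence

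$$\mu'=(z''|z)-2a(z'|z)+|z'|^2\ \ge\ |z'-az|^2\ \ge\ 0,$$

so $\mu\le0$ on $[0,T]$. Therefore $(e^{-2at}|z|^2)'=2e^{-2at}\mu\le0$, which gives (7).

By (7), the map $X(t,\cdot)$ is injective and its derivative is everywhere invertible. Its range is thus open. The range is also closed, because if $X(t,\xi_k)$ converges, then $(\xi_k)$ is a Cauchy sequence by (7). So $X(t,\cdot)$ is a bijection of $\mathbf R^n$.

The inverse of $(t,\xi)\mapsto(t,X(t,\xi))$ is $C^1$ by the inverse function theorem. This includes $t=0$ and $t=T$, since the flow of (4) has an open domain of definition. □

## 4 Application to the Bolza Problem

### 4.1 Regularity and Optimality

For square matrices, $M\le N$ means that $\langle Mz,z\rangle\le\langle Nz,z\rangle$ for all $z$. The matrices need not be symmetric.

**Theorem 4.1** *Assume* h₃)–h₅), *and suppose that one of the following holds for some $a\in\mathbf R$.*

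*i) $B$ is surjective and, for all $x$,*

$$\big(K(x)+El''(x)\big)E\ge a^2E,\qquad \big(f'(x)-E\varphi''(x)\big)E\le aE.$$

*ii) For all $x$,*

$$K(x)+El''(x)\ge a^2I,\qquad f'(x)-E\varphi''(x)\le aI.$$

*Then:*

*a) $V$ belongs to $C^2([0,T]\times\mathbf R^n)$ and solves (1).*

*b) Problem (2), (3) has exactly one optimal control for each $(t_0,x_0)\in[0,T]\times\mathbf R^n$.*

*c) Every solution $(x,p)$ of (4) satisfies $p(t)=-V_x(t,x(t))$. For each $t_0\in[0,T]$, the restriction of $x$ to $[t_0,T]$ is optimal from $(t_0,x(t_0))$.*

*d) Along every such solution, $P(t)=f'(x(t))-EV_{xx}(t,x(t))$ satisfies*

$$P'+P^2=K(x(t))+El''(x(t)),\qquad P(T)=f'(x(T))-E\varphi''(x(T)).$$

*The optimal feedback is $u(t,x)=-R^{-1}B^\star V_x(t,x)$.*

The following is Corollary 4.2 of [3], without h₁) and h₂).

**Corollary 4.2** *Assume* h₃), h₄) *and $B=R=I$. If $f'$ is everywhere symmetric, $l+\frac12\|f\|^2$ is convex and $f'\le\varphi''$, then the conclusions of Theorem 4.1 hold.*

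Indeed, here $F=\nabla(l+\frac12\|f\|^2)$, so ii) holds with $a=0$.

**Proof of Theorem 4.1** — In case ii), condition (6) holds for the Euclidean product. In case i), $E$ is positive definite, and (6) holds for $(y|z)=\langle y,E^{-1}z\rangle$, as one sees by writing $z=Ew$. By Lemma 3.1, the formula

$$W(t,X(t,\xi))=\varphi(\xi)+\int_t^T\Big(l(X)+\tfrac12\langle E\Pi,\Pi\rangle\Big)(s,\xi)\,ds \tag{8}$$

therefore defines a $C^1$ function $W$ on $[0,T]\times\mathbf R^n$, with $W(T,\cdot)=\varphi$.

*Step 1: $W$ solves (1).* Let $\delta$ denote differentiation with respect to $\xi$ in a fixed direction. By (4),

$$\begin{aligned}\langle\Pi,\delta X\rangle'&=\langle\nabla l(X)-f'(X)^\star\Pi,\delta X\rangle+\langle\Pi,f'(X)\delta X+E\,\delta\Pi\rangle\\&=\delta\Big(l(X)+\tfrac12\langle E\Pi,\Pi\rangle\Big).\end{aligned}$$

Apply $\delta$ to (8). The terms at time $T$ cancel because $\Pi(T,\xi)=-\nabla\varphi(\xi)$, leaving $\langle W_x(t,X),\delta X\rangle=-\langle\Pi,\delta X\rangle$. As the direction varies, $\delta X$ takes every value in $\mathbf R^n$. Thus

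$$W_x(t,X)=-\Pi. \tag{9}$$

Differentiating (8) in $t$ now gives

$$W_t(t,X)=\langle\Pi,f(X)+E\Pi\rangle-l(X)-\tfrac12\langle E\Pi,\Pi\rangle=H(X,\Pi).$$

So $W$ solves (1). By these two formulas and Lemma 3.1, both $W_x$ and $W_t$ are $C^1$. Hence $W\in C^2$.

*Step 2: $W=V$.* Let $(y,u)$ satisfy (3) on $[t_0,T]$, and let $J$ be its cost. Put $q(t)=-W_x(t,y(t))$ and $w=u-R^{-1}B^\star q$. Almost everywhere,

$$\frac d{dt}W(t,y)=H(y,q)-\langle q,f(y)+Bu\rangle=\tfrac12\langle Rw,w\rangle-l(y)-\tfrac12\langle Ru,u\rangle.$$

Integrating, we obtain

$$J=W(t_0,x_0)+\tfrac12\int_{t_0}^T\langle Rw,w\rangle\,dt,$$

where both sides are $+\infty$ if $u\notin L^2$. Thus $J\ge W(t_0,x_0)$, with equality exactly when $u=-R^{-1}B^\star W_x(t,y)$ almost everywhere. With this feedback, (3) becomes

$$y'=f(y)-EW_x(t,y),\qquad y(t_0)=x_0.$$

By (4) and (9), the characteristic through $(t_0,x_0)$ solves this equation. It is the only solution, since the right-hand side is $C^1$. This proves $V=W$, statements a), b), c) and the feedback formula.

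*Step 3: proof of d).* Let $Y=\partial X/\partial\xi$, which is invertible by Lemma 3.1. By c), $X'=f(X)-EV_x(t,X)$. Differentiating this identity and (5) in $\xi$ gives $Y'=PY$ and $Y''=F'(X)Y$. Hence $P=Y'Y^{-1}$ is $C^1$, and

$$P'=Y''Y^{-1}-(Y'Y^{-1})^2=F'(X)-P^2.$$

The terminal value follows from $V(T,\cdot)=\varphi$. □

### 4.2 Comparison with the Printed Statement

Theorem 4.1 of [3] assumes in addition h₁), h₂) and, in case ii), the symmetry of $l''E$ and $f'-E\varphi''$. In a) it asserts only that $V\in C^1$ and $V(t,\cdot)\in C^2$. In these respects the theorem above is stronger.

The remaining difference is that [3] has $(\frac12\|f\|^2)''$ in place of $K$ in i), ii) and d). The computation in [3] does arrive at $K$, but its last equality uses

$$K=\big(\tfrac12\|f\|^2\big)''. \tag{10}$$

The left side is the Jacobian of $f'f$, while the right side is the Jacobian of $(f')^\star f$. So (10) holds when $f'$ is symmetric. This follows from h₅) if $E$ is a positive multiple of $I$, but not in general.

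Whenever (10) holds, the printed theorem is a special case of ours. We now show that its conclusions cannot all hold in any other case.

**Proposition 4.3** *Under the hypotheses printed in [3, Theorem 4.1], the printed conclusions all hold if and only if (10) holds on $\mathbf R^n$.*

**Proof** — If (10) holds, apply Theorem 4.1. Conversely, assume the printed conclusions and fix $\xi$. The computation in Step 3 needs only (5), statement c), the regularity $V(t,\cdot)\in C^2$ and the invertibility of $Y$. Since $Y(T)=I$, it applies near $T$ and gives $P'+P^2=K(X)+El''(X)$ there. Subtracting the printed equation d) and letting $t\to T$ yields (10) at $\xi$. □

The correction is also needed for the assertions on optimality.

**Example 4.4** Take $n=m=2$, $T=1$, $B=I$ and $R=\operatorname{diag}(1,\frac12)$, so that $E=\operatorname{diag}(1,2)$. Let

$$f(x)=(x_2,\,2x_1),\qquad l(x)=\tfrac34x_2^2,\qquad \varphi(x)=x_1^4-x_1^2+x_1x_2+x_2^2.$$

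The drift and the Hamiltonian system are linear, $\varphi$ tends to $+\infty$ at infinity, and $f'E$ is symmetric. So h₁)–h₅) hold. Moreover,

$$El''+\big(\tfrac12\|f\|^2\big)''=\operatorname{diag}(0,3)+\operatorname{diag}(4,1)=4I,$$

$$f'-E\varphi''=\operatorname{diag}(2-12x_1^2,\,-4)\le2I.$$

These matrices and $E$ are diagonal, so both printed conditions i) and ii) hold with $a=2$.

The pair $(x,p)\equiv(0,0)$ solves (4) and has cost $0$. However, the control $u(t)=(r,-2rt)$ produces from $(t_0,x_0)=(0,0)$ the trajectory $x(t)=(rt,0)$, whose cost is

$$\int_0^1\Big(\frac{r^2}2+r^2t^2\Big)dt+r^4-r^2=r^4-\frac{r^2}6.$$

This is negative for $r=\frac13$, so c) fails. The problem is invariant under $(x,u)\mapsto(-x,-u)$, so a unique optimal control from the origin would have to be zero. Hence b) fails as well.

Theorem 4.1 does not apply to these data. Here $K+El''=\operatorname{diag}(2,5)$, so either of its conditions would require both $a^2\le2$ and $a\ge2$.
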